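# Nearly Tight Query–Tolerance Tradeoffs for Statistical Query Learning of VC Classes on a Known Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to lower-order factors and for sufficiently small tolerance, the worst-case number of statistical queries needed to learn a class of VC dimension $d$ to error $\epsilon$. The learner knows the input distribution, and only queries are counted.

Blum, Furst, Jackson, Kearns, Mansour and Rudich observed that this number can be exponential in $d$, with parity as the example. We show how far such lower bounds can be pushed. Fix $\epsilon<1/2$, and let the tolerance be $\tau\le 2^{-C\sqrt{d\log d}}$ for a suitable constant $C$. We construct classes that require $\Omega(\tau^2\epsilon^{-d})$ queries, and we prove that $\max\{1,\tau^2\epsilon^{-d}\}\,2^{o(d)}$ queries suffice for every class. If the hypothesis must belong to the class, both statements hold with the base $1/\epsilon$ replaced by $(1+\sqrt{1-2\epsilon})/\epsilon$. Haussler's packing theorem gives only the base $2e/\epsilon$.

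If instead $d\ge2$ is fixed and $\tau\le\epsilon/\log^3(1/\epsilon)$, the answer is $\max\{1,\tau^2\epsilon^{-(d+1)}\}$, up to factors polylogarithmic in $1/\epsilon$.

Our main tool is a shattering theorem for nearly uncorrelated concepts of arbitrary bias. It also proves the lower bound in a conjecture of Rodgers and Sahay on power residues.

## 1 Introduction and History

In the statistical query model of Kearns [11], a learner sees only approximate expectations of functions of a labeled example. Blum et al. [4] showed that the cost of weak learning on a fixed distribution is polynomially related to the number of nearly uncorrelated concepts in the class. They also compared this number with the VC dimension $d$. Every class has $\Omega(d)$ uncorrelated concepts under some distribution, while the parity functions have $2^d$. Their theorem therefore gives a lower bound of $2^{d/3}/2$ queries of tolerance $2^{-d/3}$ for parity. Later work [18, 17] extended this to $\Omega(\tau^22^d)$ queries of tolerance $\tau$.

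We ask how large such a lower bound can be when the learner must reach error $\epsilon$. The known characterizations of strong learning [16, 17, 7] replace this question with a question about correlations, but do not evaluate the answer in terms of $d$.

The best general upper bound we know of comes from testing every member of a net, as in Benedek and Itai [3]. By Haussler's packing theorem [10], this takes about $(2e/\epsilon)^d$ queries. For nearly uncorrelated concepts, Sherstov [15] proved a bound of $2^{O(d)}$ on their number, and Gottlieb, Kontorovich and Mossel [9] improved Haussler's base. Knowledge of the distribution is essential: without it, Feldman [8] showed that classes of VC dimension 2 can be arbitrarily hard.

We find the exact exponential rate for every fixed $\epsilon<1/2$, provided the tolerance is below a threshold of the form $2^{-o(d)}$. The worst case is $\max\{1,\tau^2\epsilon^{-d}\}$ queries, up to a factor $2^{o(d)}$. For *proper* learners, which must output a member of the class, the base is $(1+\sqrt{1-2\epsilon})/\epsilon$. Thus properness has an exponential price, even with a known distribution and unlimited computation. For example, at $\epsilon=1/10$ parity gives the base 2 and Haussler's theorem gives about 54.4. The true bases are 10 and about 18.9.

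We also find the exact power of $1/\epsilon$ for every fixed $d\ge2$, when the tolerance is at most $\epsilon/\log^3(1/\epsilon)$. In this regime the hyperplanes of a finite projective space form a hardest class, up to polylogarithmic factors.

The lower bounds apply a standard argument to suitably biased classes. Most of the work lies in proving that no class is harder. We show that, for fixed $p\le1/2$, any $N$ sufficiently uncorrelated concepts of bias $p$ shatter $(1-o(1))\log N/\log(1/p)$ points. Showing that a constant fraction of the labelings occur would not suffice, since a class can realize half of the labelings of $k$ points and shatter only about $k/2$ of them. We control all labelings at once, by a hybrid argument that relates each one to the least likely labeling.

The closest results we know of concern linear functions over finite fields. Alon et al. [1] and Dhar and Dvir [6] proved that a random linear map is onto, or nearly uniform, on any sufficiently large set. Their proofs use linearity, whereas we assume only a bound on pairwise correlations. This generality also lets us double the lower bound of McDonald, Sahay and Wyman [12] on the VC dimension of higher power residues, reaching the value conjectured by Rodgers and Sahay [13].

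## 2 Definitions and Notation

### 2.1 Concepts and Distances

A *concept* is a function $f:X\to\{0,1\}$ on a finite set $X$. A class $\mathcal F$ *shatters* a set of points if it realizes every labeling of them. Its *VC dimension* is the largest size of a shattered set.

Given a distribution $D$ on $X$, we write
$$\langle f,g\rangle=\mathbf E_D[fg],\qquad \|f\|^2=\langle f,f\rangle,\qquad \mathrm{dist}(f,g)=\mathbf E_D|f-g|.$$
The *mean* of a distribution $\mu$ on concepts is the function $x\mapsto\mathbf{Pr}_{f\sim\mu}[f(x)=1]$. For a nonempty set $A$ of concepts, $p_A$ denotes the mean of the uniform distribution on $A$. We write $\log$ for the logarithm to base 2.

We sometimes *relabel* a class by exchanging the labels 0 and 1 at certain points. This preserves distances and VC dimension, and it negates all differences $f-f'$ at those points.

### 2.2 The Statistical Query Model

A *statistical query* is a function $\phi:X\times\{0,1\}\to\{+1,-1\}$. For target $f$, an oracle of *tolerance* $\tau$ may return any number within $\tau$ of $\mathbf E_D[\phi(x,f(x))]$.

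A learner knows $\mathcal F$ and $D$, and may be adaptive and randomized. For every target and every such oracle, it must output a concept $h$ with $\mathrm{dist}(f,h)\le\epsilon$ with probability at least $2/3$. It is *proper* if always $h\in\mathcal F$. We do not restrict its running time.

**Definition 1** *$Q(d,\epsilon,\tau)$ is the least $q\ge1$ such that every class of VC dimension at most $d$, on every distribution, can be learned to error $\epsilon$ with $q$ queries of tolerance $\tau$. $Q^*(d,\epsilon,\tau)$ is the same quantity for proper learners.*

Clearly $Q\le Q^*$, and decreasing $\tau$ cannot increase either quantity.

A *test* is a function $g:X\to[-1,1]$. For target $f$, we can estimate $\langle f,g\rangle$ to within $2\tau$ using $m=\lceil\log(1/\tau)\rceil$ queries. To do so, approximate the function $(x,y)\mapsto yg(x)$ to within $2^{-m}$ by a sum $\sum_{j=1}^m2^{-j}\phi_j(x,y)$ of signed binary digits, and ask each $\phi_j$.

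A set of tests *separates* $f$ and $f'$ if one of its members $g$ has $|\langle f-f',g\rangle|>6\tau$.

## 3 Preliminaries

We will need Haussler's theorem in the following form.

**Lemma 1 (Haussler [10])** *Let $\mathcal F$ have VC dimension at most $d$, and let $0<\eta\le1$. For every $D$, there is a set of at most $e(d+1)(2e/\eta)^d$ members of $\mathcal F$ such that every member of $\mathcal F$ is within distance $\eta$ of one of them.*

We call such a set an *$\eta$-net*. The next lemma is the adversary argument of Blum et al., in the centered form used for strong learning [16, 17, 7].

**Lemma 2** *Let $\mathcal F=\{f_1,\ldots,f_N\}$, let $0<p\le1/2$ be a constant, and suppose that the Gram matrix of the functions $f_i-p$ has largest eigenvalue at most $\lambda$. Then at least $\tau^2N/(12\lambda)$ queries are needed to reach error $\epsilon$*

1. *by every learner, if $p>\epsilon$ and $N\ge3\lambda/(p-\epsilon)^2$;*
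2. *by every proper learner, if $N\ge3$ and all pairwise distances exceed $\epsilon$.*

**Proof:** The eigenvalue bound gives $\sum_i\langle f_i-p,g\rangle^2\le\lambda\|g\|^2$ for every $g$.

Let the oracle answer $\phi$ with the default value $\mathbf E_D[p\phi(x,1)+(1-p)\phi(x,0)]$ whenever this is legal. For target $f_i$, the true value differs from the default by $\langle f_i-p,g\rangle$, where $g=\phi(\cdot,1)-\phi(\cdot,0)$. Since $\|g\|^2\le4$, the default is illegal for at most $4\lambda/\tau^2$ targets.

Fix the coins of a learner that makes $q$ queries, and let $h$ be its output on default answers. It outputs $h$ for all but $4q\lambda/\tau^2$ targets. In the first case,
$$\mathrm{dist}(f_i,h)=\mathbf E_D[h+p(1-2h)]+\langle f_i-p,1-2h\rangle\ge p+\langle f_i-p,1-2h\rangle,$$
so $h$ is within $\epsilon$ of at most $\lambda/(p-\epsilon)^2\le N/3$ targets. In the second case it is within $\epsilon$ of just one target. Averaging over the coins gives $2N/3\le4q\lambda/\tau^2+N/3$ in either case. □(Lemma 2)

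Our learners use the familiar halving strategy (see, for example, [2]).

**Lemma 3** *Let $\mathcal F$ have VC dimension at most $d$, let $\mathcal H$ be a set of concepts, and let $\tau\le1/2$ and $q\ge1$. Suppose that every distribution $\mu$ on $\mathcal F$ satisfies one of the following.*

*(a) Some $h\in\mathcal H$ has $\mathbf{Pr}_{f\sim\mu}[\mathrm{dist}(f,h)\le\epsilon-6\tau]\ge\kappa$.*

*(b) Some set of at most $q$ tests separates independent $f,f'\sim\mu$ with probability at least $\kappa$.*

*Then $O(q\kappa^{-1}d\log^2(1/\tau))$ queries suffice to find $h\in\mathcal H$ with error at most $\epsilon$.*

**Proof:** Let $V$ initially be a $\tau$-net from Lemma 1. Whenever we estimate a test $g$, we delete from $V$ every $f$ for which $\langle f,g\rangle$ is more than $3\tau$ from the estimate. A member of the net nearest to the target is never deleted.

In each round, let $\mu$ be uniform on $V$. If (a) holds, estimate the error of $h$ using the identity $\mathrm{dist}(f,h)=\mathbf E_D[h]+\langle f,1-2h\rangle$. If the estimate is at most $\epsilon-2\tau$, output $h$. Otherwise at least a $\kappa$ fraction of $V$ is deleted.

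If (b) holds, estimate all the tests. No two survivors are separated, so the surviving fraction is at most $\sqrt{1-\kappa}\le1-\kappa/2$.

Since $V$ stays nonempty, we halt within $O(\kappa^{-1}d\log(1/\tau))$ rounds. □(Lemma 3)

Finally, a smaller tolerance allows tests to be merged. We use random buckets and signs, as in the sketch of Charikar, Chen and Farach-Colton [5].

**Lemma 4** *Let $f,f'\sim\mu$ and the random tests $g_1,\ldots,g_K$ all be independent, with $\sum_i\mathbf E[g_i(x)^2]\le W$ for every $x$. Suppose that, with probability at least $\kappa$, some $i$ has $|\langle f-f',g_i\rangle|\ge\gamma$. Let $L=\ln(16K^2/(\kappa\gamma))$, and assume $\tau\le\gamma/(32L)$. Then some fixed set of at most*
$$q=\lceil1024\,LW\tau^2/\gamma^2\rceil$$
*tests separates $f$ and $f'$ with probability at least $\kappa/4$.*

**Proof:** If $q\ge K$, fix the $g_i$ by averaging. Otherwise give each $i$ an independent uniform bucket $j(i)\in\{1,\ldots,q\}$ and an independent uniform sign $\sigma_i$. Put
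$$S_j=\sum_{i:\,j(i)=j}\sigma_ig_i,\qquad B=\frac{\gamma}{16\tau}\ge2L.$$
For each $x$, the value $S_j(x)$ is a sum of independent centered terms bounded by 1, with total variance at most $W/q\le B^2/(4L)$. By Bernstein's inequality,
$$\mathbf{Pr}[|S_j(x)|>B]\le2\exp\left(-\frac{B^2}{2W/q+2B/3}\right)\le2e^{-L}.$$
Let $\bar S_j$ be $S_j$ clipped to $[-B,B]$. Since $|S_j|\le K$, the total clipping error $\sum_j\mathbf E_D|S_j-\bar S_j|$ has expectation at most $2K^2e^{-L}=\kappa\gamma/8$. So it exceeds $\gamma/2$ with probability at most $\kappa/4$.

If $|\langle f-f',g_i\rangle|\ge\gamma$, then at least one of the two values of $\sigma_i$ gives $|\langle f-f',S_{j(i)}\rangle|\ge\gamma$. Hence, with probability at least $\kappa/2-\kappa/4$, one of the tests $\bar S_j/B$ has inner product of magnitude at least $\gamma/(2B)=8\tau$ with $f-f'$. Now fix these tests by averaging. □(Lemma 4)

## 4 Learning in Fixed Dimension

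In this section $d\ge2$ is fixed, $\epsilon$ is sufficiently small, and implied constants may depend on $d$.

### 4.1 A Hard Class

**Theorem 5** *(Lower Bound) For fixed $d\ge2$, all sufficiently small $\epsilon$, and all $0<\tau\le1$,*
$$Q(d,\epsilon,\tau)\ge\tfrac1{12}\,\tau^2(8\epsilon)^{-(d+1)}.$$

**Proof:** Choose a prime $s$ between $1/(8\epsilon)$ and $1/(4\epsilon)$. Let $D$ be uniform on the $N=(s^{d+1}-1)/(s-1)$ points of $d$-dimensional projective space over $\mathbf F_s$. The concepts $f_1,\ldots,f_N$ are the indicators of the hyperplanes.

If $d+1$ points lie in a hyperplane, then one is in the span of the others, so no hyperplane contains the others and omits it. Thus the VC dimension is at most $d$.

Each hyperplane has $n_1=(s^d-1)/(s-1)$ points, two hyperplanes share $n_1-s^{d-1}$ points, and each point lies in $n_1$ hyperplanes. Put $p=n_1/N$, so that $2\epsilon\le1/(s+1)\le p\le1/2$. The Gram matrix of the $f_i-p$ is $(s^{d-1}/N)I$ plus a multiple of the all-ones matrix. It annihilates the all-ones vector, because $\sum_i(f_i-p)=0$. So its largest eigenvalue is at most $\lambda=1/s$.

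For small $\epsilon$ we have $3\lambda/(p-\epsilon)^2\le24/\epsilon\le s^d\le N$. Lemma 2 now gives the lower bound $\tau^2s^{d+1}/12$. □(Theorem 5)

### 4.2 Learning Every Class

Merging the tests of a net with the trivial bound $W=K$ would give the exponent $d+2$. To save a factor of $1/\epsilon$, we divide the domain into layers. On each layer, a larger variance is offset by a smaller net.

**Theorem 6** *(Upper Bound) For fixed $d\ge2$, all sufficiently small $\epsilon$, and all $0<\tau\le\epsilon/\log^3(1/\epsilon)$,*
$$Q^*(d,\epsilon,\tau)=O\left(\max\{1,\tau^2\epsilon^{-(d+1)}\}\,\log^{d+8}(1/\epsilon)\right).$$

**Proof:** By monotonicity we may assume $\tau\ge\epsilon^{(d+1)/2}$. Put $\ell=\lceil\log(2/\epsilon)\rceil$. We verify the hypothesis of Lemma 3 with $\mathcal H=\mathcal F$.

Given $\mu$, take the largest $i\in\{0,\ldots,\ell\}$ for which the ball of radius $\rho=2^{-i}$ about some $h\in\mathcal F$ has mass at least $(1-1/\ell)^i$. This mass is at least $1/4$. If $i=\ell$, then $\rho\le\epsilon/2$ and (a) holds with $\kappa=1/4$.

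Otherwise $\rho>\epsilon/2$. Let $\nu$ be $\mu$ conditioned on the ball. By the choice of $i$, every ball of radius $\rho/2$ about a member of $\mathcal F$ has $\nu$-mass below $1-1/\ell$. Therefore independent $f,f'\sim\nu$ satisfy
$$\mathbf{Pr}[\mathrm{dist}(f,f')>\rho/2]\ge1/\ell.\tag{1}$$

Relabel so that $h\equiv0$. The mean $p$ of $\nu$ then has $\mathbf E_D[p]\le\rho$. Define the layers
$$Y_j=\{x:2^{-j-1}<p(x)\le2^{-j}\}\quad(0\le j<i),\qquad Y_i=\{x:p(x)\le\rho\},$$
and ignore any of measure zero. There are at most $\ell$ layers, and each has $D(Y_j)\le2^{j+1}\rho$.

Put $\gamma=\rho/(8\ell)$ and $\mathrm{dist}_j(f,f')=\mathbf E_D[|f-f'|\mathbf 1_{Y_j}]$. Apply Lemma 1 to $D$ conditioned on $Y_j$, with $\eta=2^{-j}/(32\ell)$. This partitions $\mathcal F$ into $M_j=O((2^j\ell)^d)$ parts of $\mathrm{dist}_j$-diameter at most $\gamma$.

For each $j$, draw $K_j=4\ell^2M_j$ independent concepts from $\nu$ and multiply them by $\mathbf 1_{Y_j}$. These are our random tests. Since $w(1-w)^{K_j}\le1/K_j$ for $0\le w\le1$, the draws miss the part containing $f\sim\nu$ with probability at most $M_j/K_j=1/(4\ell^2)$. So with probability at least $1/(2\ell)$, the event in (1) occurs and the parts of both $f$ and $f'$ are hit for every layer.

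In that case some layer has $\mathrm{dist}_j(f,f')>4\gamma$. After exchanging $f$ and $f'$ if necessary, we have $\langle f-f',f\mathbf 1_{Y_j}\rangle>2\gamma$. A test $g$ drawn from the part of $f$ then has $\langle f-f',g\rangle>\gamma$.

At a point $x\in Y_j$, the second moments of the tests sum to
$$K_jp(x)\le K_j2^{-j}=O(\ell^{d+2}\rho^{1-d}).$$
Lemma 4 applies with this bound as $W$ and with $L=O(\ell)$, since $\gamma/(32L)=\Omega(\epsilon/\ell^2)$. It yields $q=1+O(\ell^{d+5}\tau^2\epsilon^{-d-1})$ tests that separate a pair from $\nu$ with probability at least $1/(8\ell)$. A pair from $\mu$ lies in the ball with probability at least $1/16$, so (b) holds with $\kappa=1/(128\ell)$. Lemma 3 gives the result. □(Theorem 6)

## 5 Learning to a Fixed Error

We now fix $0<\epsilon<1/2$ and let $d$ grow. Implied constants may depend on $\epsilon$. Let $\epsilon^*<1/2$ be the solution of $2\epsilon^*(1-\epsilon^*)=\epsilon$, so that
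$$\frac1{\epsilon^*}=\frac{1+\sqrt{1-2\epsilon}}{\epsilon}.$$
The following two theorems are our main results.

**Theorem 7** *(Lower Bound) For fixed $0<\epsilon<1/2$, all sufficiently large $d$, and all $0<\tau\le1$,*
$$Q(d,\epsilon,\tau)=\Omega(\tau^2\epsilon^{-d}),\qquad Q^*(d,\epsilon,\tau)=\Omega(\tau^2(\epsilon^*)^{-d}).$$

**Theorem 8** *(Upper Bound) There is an absolute constant $C$ such that, for fixed $0<\epsilon<1/2$, all sufficiently large $d$, and all $0<\tau\le2^{-C\sqrt{d\log d}}$,*
$$\begin{aligned}
Q(d,\epsilon,\tau)&\le2^{C\sqrt{d\log d}}\max\{1,\tau^2\epsilon^{-d}\},\\
Q^*(d,\epsilon,\tau)&\le2^{C\sqrt{d\log d}}\max\{1,\tau^2(\epsilon^*)^{-d}\}.
\end{aligned}$$

The constant in Lemma 1 is too costly for Theorem 8. In its place we use the following bound, in which the bias may vary from point to point.

**Theorem 9** *There are numbers $\Lambda_d\ge1$, depending only on $d$ and satisfying $\Lambda_d=2^{O(\sqrt{d\log d})}$, with the following property. Let $d\ge2$ and $0<\alpha\le1/2$, and let $p:X\to[0,1]$ satisfy $\mathbf E_D[\min(p,1-p)]\ge\alpha$. If the class $\{f_1,\ldots,f_N\}$ has VC dimension at most $d$ and*
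$$\langle f_i-p,f_j-p\rangle\le\alpha^3/\Lambda_d\quad\text{for all }i\ne j,$$
*then $N\le8\Lambda_d\,\alpha^{-d-4}$.*

Before giving the proofs, we note a consequence outside learning theory. Let $P\equiv1\pmod m$ be prime, and consider the translates of the set of nonzero $m$th powers in $\mathbf F_P$. McDonald, Sahay and Wyman [12] proved that this class has VC dimension at least $(1/2-o(1))\log_mP$. For $m\ge3$, Rodgers and Sahay [13, Conjecture 4] predicted the value $(1+o(1))\log_mP$. We obtain the lower half of their conjecture.

**Corollary 10** *For fixed $m\ge3$ and primes $P\equiv1\pmod m$, this class has VC dimension at least $\log_mP-O(\sqrt{\log P\log\log P})$.*

**Proof:** Each translate has $(P-1)/m$ elements, and two distinct translates share $P/m^2+O(\sqrt P)$ elements [12, Lemma 2.2]. With $D$ uniform and $p\equiv\alpha=1/m$, the inner products in Theorem 9 are therefore $O(P^{-1/2})$. Let $d$ be the larger of 2 and the VC dimension. Since $d\le\log P$, we have $\Lambda_d=2^{O(\sqrt{\log P\log\log P})}$. So the theorem applies for large $P$, and gives $P\le8\Lambda_dm^{d+4}$. □(Corollary 10)

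We prove the three theorems in order of increasing difficulty. The VC estimate in the first proof looks only at labelings with few zeros, an idea also used in [13].

**Proof of Theorem 7:** Let $\alpha_0=\epsilon$ for general learners and $\alpha_0=\epsilon^*$ for proper learners. Put
$$p=\alpha_0(1+1/d),\qquad k=d+1,\qquad N=\lfloor p^{-(k-3)}/2\rfloor.$$
For large $d$ we have $p<1/2$ and $N=\Theta(\alpha_0^{-d})$. Let $D$ be uniform on $N^3$ points. Choose $f_1,\ldots,f_N$ by setting each value to 1 independently with probability $p$.

To shatter a given set of $k$ points, the class must realize all $\binom k3$ labelings with exactly three zeros, each by a different concept. A union bound over the choice of these concepts bounds the probability of this by
$$(Np^{k-3})^{\binom k3}\le2^{-\binom k3}.$$
There are at most $N^{3k}=2^{O(k^2)}$ sets of $k$ points. So the VC dimension is at most $d$ with probability $1-o(1)$.

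By Hoeffding's inequality, except with probability $O(N^2e^{-N/2})$, all $i\ne j$ satisfy
$$|\langle f_i-p,f_j-p\rangle|\le1/N,\qquad\mathrm{dist}(f_i,f_j)\ge2p(1-p)-1/N.$$
Fix a class with all these properties. The Gram matrix of the $f_i-p$ has absolute row sums at most 2, so we may take $\lambda=2$ in Lemma 2.

If $\alpha_0=\epsilon$, the first case of that lemma applies, because $N\ge6d^2/\epsilon^2$. If $\alpha_0=\epsilon^*$, the second case applies, because $2p(1-p)=\epsilon+\Omega(1/d)$. Either way, $\tau^2N/24$ queries are needed. □(Theorem 7)

**Proof of Theorem 8:** Define $\alpha_0$ as above, and put $\alpha=\alpha_0(1-1/d)$ and $\gamma=\alpha^3/\Lambda_d$. By monotonicity we may assume $\tau\ge\alpha_0^{d/2}$, so that $\log(1/\tau)=O(d)$. We verify the hypothesis of Lemma 3. Let $\mu$ have mean $p$, and put $u=\mathbf E_D[\min(p,1-p)]$.

Suppose first that $u<\alpha$. The majority vote of $\mu$ has average distance $u$ from $f\sim\mu$. For the proper case, concavity gives
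$$\mathbf E_{f,f'\sim\mu}[\mathrm{dist}(f,f')]=\mathbf E_D[2p(1-p)]\le2u(1-u)\le2\alpha(1-\alpha).$$
So in both cases some permitted hypothesis has average distance at most $\epsilon-c/d$ from $f\sim\mu$, where $c=c(\epsilon)>0$. By Markov's inequality, its distance is at most $\epsilon-c/(2d)$ with probability at least $c/(2d)$. Since $6\tau\le c/(2d)$ for large $d$, alternative (a) holds with $\kappa=c/(2d)$.

Now suppose that $u\ge\alpha$. Take a maximal set $\{f_1,\ldots,f_K\}\subseteq\mathcal F$ with $\langle f_i-p,f_j-p\rangle\le\gamma$ for $i\ne j$, and use the tests $g_i=f_i-p$. Theorem 9 gives $K=O(\Lambda_d\alpha_0^{-d})$.

Every $f\in\mathcal F$ has $\langle f-p,g_i\rangle>\gamma$ for some $i$. For $f$ outside the set this follows from maximality, and for $f=f_i$ it follows from $\|f_i-p\|^2\ge u^2>\gamma$. Fix $f$ and such an $i$. As a function of $f'\sim\mu$, the quantity $\langle f-f',g_i\rangle$ is at most 1 and has expectation above $\gamma$. It is therefore at least $\gamma/2$ with probability at least $\gamma/2$.

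Apply Lemma 4 to these fixed tests, with $W=K$ and with $\gamma/2$ as both the threshold and the probability. Here $L=O(d)$, so the condition on $\tau$ holds if $C$ is large enough. We obtain alternative (b), with
$$\kappa=\gamma/8,\qquad q=1+O(d\,\Lambda_d^3\,\tau^2\alpha_0^{-d}).$$
Lemma 3, with the smaller of the two values of $\kappa$, now gives a learner that makes $d^{O(1)}\Lambda_d^4\max\{1,\tau^2\alpha_0^{-d}\}$ queries. □(Theorem 8)

**Proof of Theorem 9:** Small correlations imply that a random point divides any large subclass in nearly the proportion $p(x)$. The probability of an exception may be far greater than $2^{-d}$, so we cannot simply take a union bound over labelings. We show instead that a missing labeling requires either an exception on a short list, or a long chain of exceptions. Long chains are rare enough for the union bound.

Put
$$k=d+1,\qquad r=\left\lceil\sqrt{k/\log k}\,\right\rceil,\qquad\theta=(16k)^{-r},\qquad\delta=\theta\,2^{-k/r},\qquad\Lambda_d=\frac{8k}{\delta\theta^2}.$$
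Then $\Lambda_d=2^{O(\sqrt{d\log d})}$. Say that a point $x$ *skews* a nonempty set $A$ of concepts if
$$|p_A(x)-p(x)|>\theta\,p(x).$$

**Lemma 11** *Let $\mathcal F$ consist of $N$ concepts, let $a>0$, and let $D'$ be a distribution on points $x$ with $a\le p(x)\le1/2$. Call $A\subseteq\mathcal F$ large if $|A|\ge a^kN/2$. If each large set is skewed by $x\sim D'$ with probability at most $\delta$, then $\mathcal F$ shatters $k$ points.*

**Proof:** Draw $x_1,\ldots,x_k$ independently from $D'$, and write $p_t=p(x_t)$. For a pattern $z\in\{0,1,*\}^k$, define
$$A(z)=\{f\in\mathcal F:f(x_t)=z_t\text{ whenever }z_t\ne*\},$$
$$R(z)=\frac{|A(z)|}{N\prod_{t:z_t=1}p_t\prod_{t:z_t=0}(1-p_t)}.$$
If $R(z)\ge1/2$, then $A(z)$ is large. We will find points for which $R(b)\ge1/2$ for all $b\in\{0,1\}^k$.

Suppose $z_t=*$, and let $z^0$ and $z^1$ be obtained by setting this coordinate to 0 and 1. Then
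$$R(z)=(1-p_t)R(z^0)+p_tR(z^1).\tag{2}$$
Call $(z,t)$ a *jump* if $A(z)$ is large and $x_t$ skews it. This event depends only on $x_t$ and on the points $x_i$ with $z_i\ne*$. Given all points other than $x_t$, it has probability at most $\delta$. If $A(z)$ is large and $(z,t)$ is not a jump, then the identity $R(z^1)=R(z)\,p_{A(z)}(x_t)/p_t$ gives
$$|R(z^1)-R(z)|\le\theta R(z).\tag{3}$$

*Chains of jumps.* For $b\in\{0,1\}^k$, $0\le t\le k$ and $T\subseteq\{t+1,\ldots,k\}$, let $z(b,t,T)$ be the pattern that agrees with $b$ on the first $t$ coordinates, has $*$ on $T$, and has 1 elsewhere. Call $T=\{t_1>\cdots>t_j\}$ a *$b$-chain* if, for every $v\le j$,
$$\big(z(b,\,t_v-1,\,\{t_1,\ldots,t_v\}),\ t_v\big)\ \text{ is a jump}.$$
The empty set is a $b$-chain, and the $v$ largest elements of a $b$-chain also form one.

The $v$th event in this definition does not depend on $x_{t_1},\ldots,x_{t_{v-1}}$. We may therefore integrate out $x_{t_1}$, then $x_{t_2}$, and so on, gaining a factor $\delta$ each time. So a given set of size $r$ is a $b$-chain with probability at most $\delta^r$. The probability that some $b$ has a chain of size $r$ is thus at most
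$$2^kk^r\delta^r=(k\theta)^r\le1/16.$$

*Patterns without zeros.* For each $T\subseteq\{1,\ldots,k\}$ with $|T|<r$, start from the all-$*$ pattern and set the coordinates outside $T$ to 1 in increasing order. Over all such $T$, there are at most $k(k+1)^{r-1}\le(2k)^r$ steps. The probability that any of them is a jump is at most $(2k)^r\delta\le1/8$.

Fix points for which none of these steps is a jump and every chain has fewer than $r$ elements. Along each of the sequences just described, $R$ starts at 1. By induction and (3), it stays above $1/2$ and changes at each step by a factor in $[1-\theta,1+\theta]$. Since $k\theta\le1/16$, we obtain
$$|R(z(b,0,T))-1|\le2k\theta\qquad\text{whenever }|T|<r.\tag{4}$$

*The hybrid argument.* Fix $b$. We claim that, for every $t$ and every $b$-chain $T\subseteq\{t+1,\ldots,k\}$ of size $j$,
$$|R(z(b,t,T))-1|\le\Delta(t,j):=\frac{k+t}{4k}\,(8k)^{-j}.\tag{5}$$
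Here $j<r$, and the bounds $\Delta$ satisfy
$$\Delta(t,j)\le\tfrac12(8k)^{-j},\qquad\Delta(t,j)-\Delta(t-1,j)=2(8k)^{-j-1}\ge4\theta.$$

We prove (5) by induction on $t$. For $t=0$ it follows from (4), because $2k\theta\le\frac14(8k)^{-(r-1)}$. Let $t\ge1$. If $b_t=1$, then $z(b,t,T)=z(b,t-1,T)$ and the claim is immediate.

If $b_t=0$, put $z=z(b,t-1,T\cup\{t\})$. Then $z^0=z(b,t,T)$ and $z^1=z(b,t-1,T)$. By induction, $|R(z^1)-1|\le\Delta(t-1,j)\le1/2$. In particular $A(z^1)$ is large, and so is its superset $A(z)$.

Suppose $(z,t)$ is not a jump. Then (3) gives $R(z)\le\frac{3/2}{1-\theta}\le2$. By (2) and (3),
$$|R(z^0)-R(z^1)|=\frac{|R(z)-R(z^1)|}{1-p_t}\le4\theta,$$
and (5) follows.

Suppose instead that $(z,t)$ is a jump. Then $T\cup\{t\}$ is a $b$-chain, so the induction hypothesis also applies to $z$. By (2) and the bound $p_t\le1/2$,
$$\begin{aligned}
|R(z^0)-1|&\le\frac{p_t}{1-p_t}\,|R(z^1)-1|+\frac1{1-p_t}\,|R(z)-1|\\
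&\le\Delta(t-1,j)+2\Delta(t-1,j+1)\\
&\le\Delta(t-1,j)+(8k)^{-j-1}\ \le\ \Delta(t,j).
\end{aligned}$$
This proves (5).

Taking $t=k$ and $T=\emptyset$ gives $R(b)\ge1/2$. Since $b$ was arbitrary, every labeling occurs. The points are therefore distinct and shattered. □(Lemma 11)

We return to the theorem. Wherever $p>1/2$, relabel the class and replace $p$ by $1-p$. This leaves the inner products unchanged, so we may assume that $p\le1/2$ and $\mathbf E_D[p]\ge\alpha$.

Put $a=\alpha(1-1/k)$ and $Y=\{x:p(x)\ge a\}$. Then $a\ge\alpha/2$ and $a^k\ge\alpha^k/4$. From $\alpha\le a+D(Y)$ we also get $D(Y)\ge\alpha/k$. Let $D'$ be $D$ conditioned on $Y$.

Write $\gamma=\alpha^3/\Lambda_d$, and suppose for contradiction that $N>8\Lambda_d\alpha^{-d-4}=8\alpha^{-k}/\gamma$. Then every large set $A$ has $|A|\ge1/\gamma$, and hence
$$\|p_A-p\|^2=\frac1{|A|^2}\sum_{f,f'\in A}\langle f-p,f'-p\rangle\le\frac1{|A|}+\gamma\le2\gamma.$$
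By Markov's inequality, $x\sim D'$ skews $A$ with probability at most
$$\frac{2\gamma}{D(Y)\,\theta^2a^2}\le\frac{8k\gamma}{\theta^2\alpha^3}=\delta.$$
Lemma 11 now gives a shattered set of $d+1$ points, a contradiction. □(Theorem 9)

Our lower bounds hold for every tolerance, but the restriction on $\tau$ in Theorem 8 is needed by our proof. Each level of a chain multiplies the error in (5) by $O(k)$, and this forces the correlations to be as small as $2^{-\Theta(\sqrt{d\log d})}$. Arguments that count labelings and apply Sauer's lemma [14], such as that of [9], allow constant correlations but give a larger base. We do not know whether the bases $1/\epsilon$ and $1/\epsilon^*$ remain correct when $\tau$ is only inverse polynomial in $d$.
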